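\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hC}{\widehat{C}}
\newcommand{\hK}{\widehat{K}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\hbC}{\widehat{\mathbf{C}}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\parab}[1]{\par\medskip\noindent\textbf{#1}}

\title{A Short Proof of Unbiasedness for Temporal Network Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A temporal network is often observed as a stream of repeated edges that is too large to store. Ahmed, Duffield, and Rossi summarize such a stream in a reservoir of $m$ edges with adaptive sampling weights. Their main theorem asserts that the estimated edge multiplicities, and their products over subgraphs, are unbiased. In this work, we give a short and self-contained proof of all three parts of that theorem. Once the past contents of the reservoir are fixed, a sampling step shrinks a box of random numbers, and the estimator grows by exactly the ratio of the two volumes. It follows that every multilinear polynomial of degree at most $m$ in the multiplicities is estimated without bias. The proof tracks no conditional distributions, and it allows the weights to depend arbitrarily on the past reservoirs. Finally, we show that the bound $m$, which the original statement omits, is necessary.
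\end{abstract}

\section{Introduction}\label{sec:intro}

Many social and technological systems are recorded as sequences of pairwise contacts, such as messages or payments. These records form \emph{temporal networks}~\cite{holme}, in which the number of contacts along an edge measures the strength of a link, and products of these numbers count small patterns such as triangles. When there are too many distinct edges to keep a counter for each, both quantities have to be estimated from a sample.

Priority sampling~\cite{dlt} is a standard way to keep a weighted sample of fixed size. Ahmed, Duffield, and Rossi~\cite{adr} adapt it to temporal networks in their algorithm \textsc{Online-TNS}, where a stored edge gains weight each time it recurs. Their main result~\cite[Theorem~1]{adr} says that the estimated multiplicities are unbiased, that products of their errors have mean zero, and that products of the estimates are unbiased.

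The challenge in proving this is feedback. Each discard affects later weights and thresholds, and a discarded edge may return with a new random number. The argument in~\cite{adr} handles the feedback by following, through time, the conditional joint distribution of the random numbers of the surviving edges.

In this paper, we avoid that step. We split the probability space according to the past contents of the reservoir. Each piece is defined by explicit inequalities, and on each piece the past thresholds depend only on random numbers that have already been thrown away. What remains is to integrate a constant over a box.

\parab{Summary of Contributions:}
\begin{itemize}
\item We prove the three parts of~\cite[Theorem~1]{adr} together, by one volume computation and a one-line induction (Theorem~\ref{thm:main}). The only outside result used is Tonelli's theorem.
\item We determine exactly when the product identities hold. They are true for sets of at most $m$ edges, and false for every larger set of observed edges (Theorem~\ref{thm:sharp}).
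\item We note that the same proof covers products of exponentially decaying link strengths (Theorem~\ref{thm:decay}).
\end{itemize}

\begin{table}[t]
\centering
\caption{Symbols used in the paper.}\label{tab:notation}
\smallskip
\small
\begin{tabular}{@{}rl@{}}
\toprule
$K$, $m$ & Set of distinct edges, and reservoir capacity\\
$c_{e,t}$ & Indicator that edge $e$ arrives at time $t$\\
$C_{e,t}$, $\hC_{e,t}$ & Multiplicity of $e$ at time $t$, and its estimate\\
$\hK'_t$, $\hK_t$ & Reservoir before and after the discard at time $t$\\
$U_t$ & Random number given to an edge admitted at time $t$\\
$u_{e,t}$, $w_{e,t}$, $r_{e,t}$ & Random number, weight, and rank of $e\in\hK'_t$\\
$z_t$ & Rank discarded at time $t$ (zero if there is no discard)\\
$p_{e,t}$ & Normalizing probability of $e$\\
\bottomrule
\end{tabular}
\end{table}

\section{Online Sampling Framework}\label{sec:framework}

We work in the model of~\cite{adr} and keep most of its notation, which is collected in Table~\ref{tab:notation}.

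\subsection{Notation \& Problem Definition}

\parab{Edges and Interactions.}
The input is a fixed sequence $e_1,\dots,e_T$ of edges, with repetitions allowed, and $K$ is the set of distinct edges in it. Put $c_{e,t}=1$ if $e_t=e$ and $c_{e,t}=0$ otherwise. The multiplicity of $e$ at time $t$ is $C_{e,t}=\sum_{s\le t}c_{e,s}$. Bold letters denote vectors indexed by $K$, so that $\bC_0=0$ and $\bC_t=\bC_{t-1}+\bc_t$. For $J\subseteq K$, let $J_t=\{e\in J: C_{e,t}>0\}$ be the part of $J$ observed by time $t$.

\parab{The Estimation Problem.}
The sampler reads the stream once and keeps at most $m\ge1$ edges between arrivals. At each time it reports a vector $\hbC_t$ supported on the stored edges. The quantities to be estimated are the edge multiplicities $C_{e,t}$ and the subgraph multiplicities $\prod_{e\in J}C_{e,t}$.

\section{The Sampling Algorithm}\label{sec:alg}

Algorithm~\ref{alg:tns} restates the sampler analyzed in~\cite[Section~4]{adr}. Its randomness consists of independent variables $U_1,\dots,U_T$, each uniform on $(0,1]$.

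\begin{algorithm}[t]
\caption{\textsc{Online-TNS}, after Ahmed, Duffield, and Rossi~\cite{adr}}\label{alg:tns}
\begin{algorithmic}[1]
\State $\hK_0=\emptyset$
\For{$t=1,\dots,T$}
  \State $\hK'_t=\hK_{t-1}\cup\{e_t\}$
  \If{$e_t\notin\hK_{t-1}$}
    \State give $U_t$ to $e_t$, which holds it until its next discard \Comment{Admission}
  \EndIf
  \State $r_{e,t}=w_{e,t}/u_{e,t}$ for $e\in\hK'_t$, where $u_{e,t}$ is the variable held by $e$
  \If{$|\hK'_t|=m+1$}
    \State let $d\in\hK'_t$ have least rank; \ $z_t=r_{d,t}$; \ $\hK_t=\hK'_t\setminus\{d\}$ \Comment{Discard}
  \Else
    \State $z_t=0$; \ $\hK_t=\hK'_t$
  \EndIf
  \State update $p_{e,t}$ and $\hC_{e,t}$ for $e\in\hK_t$ by Equation~\eqref{eq:update}
\EndFor
\end{algorithmic}
\end{algorithm}

\parab{Sampling Weights and Ranks.}
We call $(\hK_0,\dots,\hK_{t-1})$ the \emph{history} at time $t$. The weights $w_{e,t}$, $e\in\hK'_t$, may be any positive numbers determined by the stream and this history. This includes both rules of~\cite{adr}. In the uniform rule, $w_{e,t}$ is a constant $\phi>0$. In the adaptive rule, an edge has weight $\phi$ on admission and gains $1$ whenever it recurs while stored. There are finitely many histories, and distinct edges hold distinct variables, so ties between ranks have probability zero. We ignore them throughout.

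\parab{Estimating Link Strength.}
For $t\ge0$ and $e\notin\hK_t$, set $p_{e,t}=1$ and $\hC_{e,t}=0$. For $e\in\hK_t$, set
\begin{equation}\label{eq:update}
p_{e,t}=\min\Big\{p_{e,t-1},\ \frac{w_{e,t}}{z_t}\Big\},
\qquad
\hC_{e,t}=\big(\hC_{e,t-1}+c_{e,t}\big)\,\frac{p_{e,t-1}}{p_{e,t}},
\end{equation}
where $w/0=\infty$. These are Equations~(5)--(7) of~\cite{adr}, whose factor $q_{e,t}$ is our $p_{e,t}/p_{e,t-1}$. As in~\cite[Algorithm~1]{adr}, an edge that returns after a discard starts again with $p=1$ and a fresh random number.

\section{Adaptive Unbiased Estimation}\label{sec:est}

In this section, we state the results and explain the idea behind them. The proofs are in Appendix~\ref{sec:proofs}.

\parab{Edge and Subgraph Multiplicities.}
A \emph{multilinear polynomial of degree at most $m$} in $\by\in\mathbb{R}^K$ is a linear combination of the monomials $\prod_{e\in J}y_e$ with $J\subseteq K$ and $|J|\le m$.

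\begin{theorem}[\textbf{Unbiased Estimation}]\label{thm:main}
Let $0\le t\le T$. Every multilinear polynomial $f$ of degree at most $m$ satisfies
\begin{equation}\label{eq:main}
\E\big[f(\hbC_t)\big]=f(\bC_t).
\end{equation}
In particular:
\begin{itemize}
\item[(i)] $\E[\hC_{e,t}]=C_{e,t}$ for every $e\in K$.
\item[(ii)] $\E\big[\prod_{e\in J_t}(\hC_{e,t}-C_{e,t})\big]=0$ for every $J\subseteq K$ with $1\le|J_t|\le m$.
\item[(iii)] $\E\big[\prod_{e\in J}\hC_{e,t}\big]=\prod_{e\in J}C_{e,t}$ for every $J\subseteq K$ with $|J|\le m$.
\end{itemize}
\end{theorem}

\parab{Key Intuition.}
Step $t$ first adds the deterministic vector $\bc_t$ to the estimate and then samples. Adding a fixed vector preserves the class of polynomials in the theorem, so we only need to know that sampling preserves the mean of a product over $J$. Fix the history, and fix all random numbers except those now held by the edges of $J$. Before the discard, these free numbers range over a box with sides $p_{e,t-1}$. All of $J$ survives on a smaller box with sides $p_{e,t}$. Equation~\eqref{eq:update} multiplies the product by the ratio of the two volumes, so its integral is unchanged.

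\parab{The Role of the Sample Size.}
Parts (i)--(iii) are the three assertions of~\cite[Theorem~1]{adr}, which is printed without a bound on the number of edges. Our bound excludes only cases in which those assertions are false.

\begin{theorem}[\textbf{Necessity of the Size Bound}]\label{thm:sharp}
If $k=|J_t|>m$, then $\prod_{e\in J_t}\hC_{e,t}=0<\prod_{e\in J_t}C_{e,t}$, and
\[
\E\Big[\prod_{e\in J_t}(\hC_{e,t}-C_{e,t})\Big]=(-1)^{k-m}\binom{k-1}{m}\prod_{e\in J_t}C_{e,t}\ne0 .
\]
\end{theorem}

\parab{The Link-Decay Model.}
In the decay model of~\cite{adr}, old interactions are discounted by a fixed factor $\lambda=\exp(-1/\delta)$ per step, where $\delta>0$. The target is defined by $\bC^\delta_0=0$ and $\bC^\delta_t=\lambda\bC^\delta_{t-1}+\bc_t$. The sampler is unchanged, and the estimate $\hbC^\delta_t$ follows~\eqref{eq:update} with $\lambda\hC^\delta_{e,t-1}$ in place of $\hC_{e,t-1}$.

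\begin{theorem}[\textbf{Unbiased Products under Link Decay}]\label{thm:decay}
For $f$ and $t$ as in Theorem~\ref{thm:main}, $\E[f(\hbC^\delta_t)]=f(\bC^\delta_t)$.
\end{theorem}

\section{Comparison to the Original Proof}\label{sec:compare}

\parab{Steps Removed.}
The only earlier argument we know for the whole theorem is the one in~\cite[Appendix~A]{adr}, which has three stages. Part (i) is a case analysis on whether and when the edge was last admitted, with a ratio of conditional survival probabilities. Part (ii) uses an induction over time to show that the surviving random numbers are conditionally independent and uniform, and then factorizes a conditional expectation. Part (iii) is a further induction on $|J|$. Our proof has no separate single-edge argument, no distributional invariant, and no induction on $|J|$. Its only probabilistic step is Lemma~\ref{lem:step}, and the three parts are three choices of $f$.

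\parab{Why the Products Are Not Centered.}
The second stage in~\cite{adr} aims to show that the centered product has mean zero given a threshold and the event $J_{t-1}\subseteq\hK_{t-1}$. That intermediate claim does not hold as written. Take $m=1$, a stream of three distinct edges of equal weight, $J=\{e_1\}$, and $t=3$. The estimate $\hC_{e_1,3}$ has mean $1$ and vanishes outside the event $e_1\in\hK_2$, which has probability $1/2$. Given that event, the error therefore has mean $1$. We work with uncentered products, which vanish as soon as one edge is missing, and leave the centering to linearity.

\section{Related Work}\label{sec:related}

Inverse probability weighting goes back to Horvitz and Thompson~\cite{ht}. The device of fixing the random numbers of all other items, and integrating over those of the target items, comes from the analysis of priority sampling by Duffield, Lund, and Thorup~\cite{dlt}; see also~\cite[Appendix~A]{daliri}. Cohen and Kaplan~\cite{ck} develop it as rank conditioning on a partitioned sample space, and apply it to products. The last step of our Lemma~\ref{lem:step} is this classical computation. Ting~\cite{ting} extends the device to broad classes of adaptive thresholds. In these arguments each item has a single random number. Here, even the identity of the variable held by an edge depends on earlier discards.

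For streams with repeated keys, Duffield et al.~\cite{pba} introduced Priority-Based Aggregation. It uses the recursion~\eqref{eq:update}, and their Theorem~3.1 is the counterpart of part (i). For streams of distinct edges with changing weights, Ahmed, Duffield, and Xia~\cite{adx} give a short single-edge argument, in which survival is written as one upper bound on the edge's random number. We use the same bound for each side of our box. Ahmed and Duffield~\cite[Theorem~1]{ad} treat products for streams of distinct edges, and they state the hypothesis $|J|\le m$ in that setting. Both~\cite{ad} and~\cite{adr} rely on the conditional independence and uniformity of the surviving random numbers, and our box is the geometric form of that property.

The algorithm and assertions (i)--(iii) are thus due to~\cite{adr} and its predecessors. What we add is the partition by the entire history, from which the box can be read off directly, and the reduction of all three assertions to one identity for uncentered products.

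\section{Conclusion}\label{sec:conc}

This work derived the unbiasedness of temporal network sampling from a comparison of two boxes. Adaptive weights and returning edges need no separate treatment, because both are determined once the history is fixed. The argument covers every multilinear statistic whose degree is at most the reservoir size, with or without link decay, and the degree bound cannot be raised.

\appendix
\section{Proofs of Theorems}\label{sec:proofs}

\begin{lemma}[\textbf{One Sampling Step}]\label{lem:step}
Let $1\le t\le T$, let $J\subseteq K$ with $|J|\le m$, and put $Y_e=\hC_{e,t-1}+c_{e,t}$. Then
\[
\E\Big[\prod_{e\in J}\hC_{e,t}\Big]=\E\Big[\prod_{e\in J}Y_e\Big].
\]
\end{lemma}

\begin{proof}
(a) \textsl{Fixing the history.}
Let $A$ be the event that the history at time $t$ takes a prescribed value. Finitely many such events partition the probability space, so it suffices to compare the integrals of the two nonnegative products over $A$. For every $s\le t$, the prescribed history determines the set $\hK'_s$, its weights, and which of $U_1,\dots,U_s$ each of its edges holds. For $s<t$, it also determines which edge, if any, is discarded. Below, ranks and all quantities before time $t$ are computed along this history. If $J\not\subseteq\hK'_t$, both products vanish on $A$. If $|\hK'_t|\le m$, they coincide on $A$. So assume that $J\subseteq\hK'_t$ and $|\hK'_t|=m+1$.

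\smallskip
(b) \textsl{Freezing the other variables.}
Let $x_e=U_{a_e}$ be the variable that $e\in J$ holds at time $t$. By Tonelli's theorem, we may freeze all the other $U_s$ and integrate over $x\in(0,1]^J$. Since $e$ holds $x_e$ from time $a_e$ to time $t$, every edge discarded before $t$ was holding a frozen variable when it was discarded. Hence $z_1,\dots,z_{t-1}$ are constants, and by~\eqref{eq:update} so are $p_{e,t-1}$ and $Y_e$. The least rank $z$ in $\hK'_t\setminus J$ at time $t$ is also a constant; this set is nonempty because $|J|\le m$.

\smallskip
(c) \textsl{Comparing two boxes.}
The event $A$ occurs exactly when each prescribed discard has least rank, that is, when $r_{j,s}\ge z_s$ for all $s<t$ and $j\in\hK'_s$. We may assume that the inequalities not involving $x$ hold, since otherwise both integrals are zero. The others say that $x_e\le w_{e,s}/z_s$ for $e\in J$ and $a_e\le s<t$. By~\eqref{eq:update} and $p_{e,a_e-1}=1$, they define the box
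\[
B=\prod_{e\in J}(0,\,p_{e,t-1}].
\]
Within $B$, all of $J$ survives step $t$ exactly when $w_{e,t}/x_e\ge z$ for every $e\in J$, that is, on the box
\[
B'=\prod_{e\in J}(0,\,\pi_e],\qquad \pi_e=\min\{p_{e,t-1},\,w_{e,t}/z\}.
\]
On $B\setminus B'$, the product $\prod_{e\in J}\hC_{e,t}$ is zero. On $B'$ we have $z_t=z$, and so $p_{e,t}=\pi_e$. Therefore
\[
\int_B\prod_{e\in J}\hC_{e,t}\,dx
=\prod_{e\in J}\Big(\pi_e\cdot Y_e\,\frac{p_{e,t-1}}{\pi_e}\Big)
=\prod_{e\in J}Y_e\,p_{e,t-1}
=\int_B\prod_{e\in J}Y_e\,dx. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We prove~\eqref{eq:main} by induction on $t$, starting from $\hbC_0=\bC_0=0$. By linearity we may take $f(\by)=\prod_{e\in J}y_e$ with $|J|\le m$. Then $\by\mapsto f(\by+\bc_t)$ is multilinear of degree at most $m$, so Lemma~\ref{lem:step} and the induction hypothesis give
\[
\E\big[f(\hbC_t)\big]=\E\big[f(\hbC_{t-1}+\bc_t)\big]=f(\bC_{t-1}+\bc_t)=f(\bC_t)<\infty .
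\]
For (i), (ii), and (iii), take $f(\by)$ to be $y_e$, $\prod_{e\in J_t}(y_e-C_{e,t})$, and $\prod_{e\in J}y_e$, respectively.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
At most $m$ coordinates of $\hbC_t$ are nonzero, so any product of more than $m$ distinct coordinates vanishes. Expanding the centered product and applying Theorem~\ref{thm:main}(iii) to the remaining terms gives $\prod_{e\in J_t}C_{e,t}$ times
\[
\sum_{j=0}^{m}(-1)^{k-j}\binom{k}{j}=(-1)^{k-m}\binom{k-1}{m},
\]
where the sum telescopes by Pascal's rule.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decay}]
The proof of Lemma~\ref{lem:step} applies unchanged to $\hC^\delta_{e,t}$ with $Y_e=\lambda\hC^\delta_{e,t-1}+c_{e,t}$. Now repeat the induction of Theorem~\ref{thm:main} with the polynomial $\by\mapsto f(\lambda\by+\bc_t)$.
\end{proof}

\end{document}
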